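# Local methods for Lipschitz generalized equations: a linear lower bound at almost every right-hand side in dimension three and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a Newton-type method for $f(x)+F(x)\ni p$ can remain superlinear once the set-valued map $F$ is replaced by a derivative. Here $f$ is a Lipschitz bijection of $\mathbb R^d$ with nonexpansive inverse, and $F$ is compact-valued and Lipschitz with constant $\mu<1$. A measurable method is called local if it uses $F$ only on arbitrarily small neighborhoods of the points it has visited. For $d\ge3$ and $\varepsilon>0$ we construct a random map $F$ with the following property. For every local method, almost surely and for almost every $p$, the $n$th point is at distance at least $(c\mu^{1+\varepsilon})^n$ from the solution set for all large $n$, where $c>0$ does not depend on $\mu$. The exponent is sharp up to $\varepsilon$, since successive approximations give $O(\mu^n)$. By contrast, if $F$ has convex values or $d=1$, a classical finite-difference scheme is superlinear for almost every $p$. The planar case is left open.

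*Keywords:* Generalized equations; Newton's method; Successive approximations; H-differentiability; Lower complexity bounds

## 1. Introduction

In 1996, Dontchev [6] extended the local analysis of Newton's method for variational inequalities (see [2]) to the generalized equation

$$f(x)+F(x)\ni0, \tag{1}$$

in which $f$ is a smooth function and $F$ is a set-valued map. His iteration linearizes $f$ and keeps $F$:

$$f(x_n)+\nabla f(x_n)(x_{n+1}-x_n)+F(x_{n+1})\ni0. \tag{2}$$

**Convergence under partial linearization** (*Dontchev* [6]). *Let $\nabla f$ be Lipschitz near a solution $\bar x$, let $F$ have closed graph, and let $f(\bar x)+\nabla f(\bar x)(\cdot-\bar x)+F(\cdot)$ be metrically regular at $\bar x$ for $0$. Then each point near $\bar x$ starts a sequence that satisfies* (2) *and converges quadratically to $\bar x$.*

No smoothness of $F$ is needed, but every step is an inclusion involving $F$ itself. In 2013, Gaydu and Geoffroy [8] sought to remove this difficulty by linearizing $F$ as well. Following Pang [18], call $F$ *strictly $H$-differentiable* at $\bar x$, for a positively homogeneous set-valued map $H$, if for each $\eta>0$

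$$F(x)\subset F(x')+H(x-x')+\eta\|x-x'\|\mathbb B\quad\text{for all }x,x'\text{ near }\bar x.$$

Their iteration is

$$f(x_n)+\nabla f(x_n)(x_{n+1}-x_n)+F(x_n)+H(x_{n+1}-x_n)\ni0. \tag{3}$$

**Convergence under full linearization** (*Gaydu and Geoffroy* [8, Theorem 3.3]). *Let $\tilde\kappa$ bound both the norm and the Lipschitz constant of $\nabla f$ near a solution $\bar x$. Let $F$ be strictly $H$-differentiable at $\bar x$, where $H(\mathbb B)$ is bounded and $H^{-1}$ has locally closed graph and is pseudo-Lipschitz around $(0,0)$ with constant $\kappa$. If $\kappa\tilde\kappa<1/2$, each point near $\bar x$ starts a sequence that satisfies* (3) *and converges linearly to $\bar x$.*

The rate has dropped from quadratic to linear. Faster rates have been recovered only under further assumptions. These include convex values and an interiority condition [8, Theorem 4.3], differentiability of the map (Dias and Smirnov [5]), and semismoothness (Gfrerer and Outrata [9]; see also [3,19]). Is the loss due to the derivatives tried so far, or is it inherent in linearizing a set-valued map?

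A worst-case example would not answer this question, since such examples already exist for single-valued equations [10,11,22]. For a given single-valued Lipschitz equation in $\mathbb R^d$, however, the difficulty is exceptional. By Rademacher's theorem and the area formula, almost every right-hand side has only solutions at which the derivative exists and is invertible. A finite-difference Newton method then converges superlinearly. We therefore consider

$$f(x)+F(x)\ni p \tag{4}$$

and ask for superlinear convergence at *almost every* $p\in\mathbb R^d$.

We work under strong regularity assumptions. Throughout, $f:\mathbb R^d\to\mathbb R^d$ is a bijection with

$$\|x-x'\|\le\|f(x)-f(x')\|\le L\|x-x'\|\quad\text{for all }x,x', \tag{5}$$

for instance $f(x)=x$. The map $F$ has nonempty compact values and is Lipschitz with constant $\mu<1$. Then $f+F$ is globally metrically regular, and Nadler's successive approximations [13] solve (4) with error $O(\mu^n)$.

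We allow every *local method*, that is, every measurable rule that chooses $x_n$ from $f$, $p$ and the restrictions of $F$ to arbitrarily small neighborhoods of $x_0,\dots,x_{n-1}$. Such a rule may use the whole sets $F(x_i)$, together with prederivatives, graphical derivatives and coderivatives of any order. Our main result is the following (Theorem 4.4).

**Generic linear lower bound.** *Let $d\ge3$, $L\ge1$ and $\varepsilon>0$. There is $c>0$ such that, for each $\mu\in(0,1)$, a random compact-valued $\mu$-Lipschitz map $F$ exists with this property. For every $f$ satisfying* (5) *and every local method, almost surely and for almost every $p$, the distance from $x_n$ to the solution set of* (4) *is at least $(c\mu^{1+\varepsilon})^n$ for all large $n$.*

Thus, in dimension at least three, no locally defined derivative can restore a superlinear rate for all Lipschitz maps, even at generic right-hand sides. As $\mu\to0$, the best generic convergence factor that a local method can guarantee is $\mu^{1+o(1)}$, and it is attained without any derivative. The obstruction requires nonconvex values (Proposition 5.1).

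The proof builds $F$ by perturbing affine branches at smaller and smaller scales. For a single-valued function, the successive derivatives would form a bounded martingale, so the perturbations would have to die out. We avoid this by means of a bounded, continuous set-valued vector field *all of whose branches have negative divergence*. It keeps the derivatives of most branches far enough inside the unit ball to leave room for a fresh random perturbation at nearly every scale.

Section 2 contains the definitions. The map is constructed in Section 3 and the lower bound is proved in Section 4. Section 5 treats convex values and dimension one, and Section 6 compares our result with the closest earlier work.

*Notation.* Norms of vectors are Euclidean, norms of matrices are operator norms, and $\mathbb B$ is the closed unit ball. We write $d_H$ for the Pompeiu–Hausdorff distance and $\operatorname{vol}$ for Lebesgue measure. The singular values of a matrix $A$ are $\sigma_1(A)\ge\dots\ge\sigma_d(A)$. We denote by $\mathcal F_\mu$ the set of maps $F:\mathbb R^d\rightrightarrows\mathbb R^d$ with nonempty compact values such that $d_H(F(x),F(x'))\le\mu\|x-x'\|$ for all $x,x'$. It carries the topology of locally uniform convergence for $d_H$. The solution set of (4) is $S(F,p)$.

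## 2. Background material

We first make the class of methods precise. The definition adapts the local oracles of Nemirovsky and Yudin [14].

**Definition 2.1** (*Local method*). A local method is a sequence of Borel maps $x_n:\mathcal F_\mu\times\mathbb R^d\to\mathbb R^d$, $n\ge0$, such that $x_0$ does not depend on $F$, and

$$x_n(F',p)=x_n(F,p)$$

whenever $F'$ coincides with $F$ on a neighborhood of $\{x_0(F,p),\dots,x_{n-1}(F,p)\}$.

The maps $x_n$ may depend on $f$ and $\mu$ in any way, and neither memory nor computation is restricted. Auxiliary points, such as those used for finite differences, count among the $x_n$.

The simplest example is Nadler's iteration. Put $r(x)=\operatorname{dist}(p-f(x),F(x))$. Let $y_n$ be the lexicographically smallest point of $F(x_n)$ nearest to $p-f(x_n)$, and set $x_{n+1}=f^{-1}(p-y_n)$.

**Proposition 2.2** (*Nadler* [13]). *Let $f$ satisfy* (5) *and let $F\in\mathcal F_\mu$ with $\mu<1$. Then $S(F,p)$ is nonempty and closed, the above iteration satisfies $r(x_n)\le\mu^nr(x_0)$, and*

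$$\operatorname{dist}(x,S(F,p))\le\frac{r(x)}{1-\mu}\quad\text{for all }x. \tag{6}$$

**Proof.** We have $\|x_{n+1}-x_n\|\le r(x_n)$ and $r(x_{n+1})=\operatorname{dist}(y_n,F(x_{n+1}))\le\mu r(x_n)$. Hence $x_n$ converges to a zero of the continuous function $r$, at distance at most $r(x_0)/(1-\mu)$ from $x_0$. □

By a *polytope* we mean a compact convex polyhedron with nonempty interior. A *subdivision* of a closed convex set $E$ is a locally finite family of polytopes with disjoint interiors and union $E$.

**Definition 2.3** (*Piecewise affine map*). A set-valued map $\Psi$ on $E$ is piecewise affine if there are a subdivision of $E$ and, for each member $P$, a nonempty finite list of affine maps such that

$$\Psi(x)=\{a(x)\mid a\text{ is in the list of }P\}\quad\text{for all }x\in P.$$

The pairs $(P,a)$ are the *pieces* of $\Psi$.

The formula is required on $\partial P$ as well, so such a map is continuous.

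**Lemma 2.4** (*Gluing*). *Let $\Psi$ be a set-valued map on a closed convex set $E$. On each member $P$ of a subdivision of $E$, let a compact-valued $1$-Lipschitz map be given that agrees with $\Psi$ on $\partial P$. Together these maps define a $1$-Lipschitz map on $E$ that agrees with $\Psi$ on $\partial E$.*

**Proof.** Distinct members meet only along their boundaries, so the map is well defined. A point of $\partial E$ is a boundary point of every member containing it. Finally, any segment in $E$ splits into finitely many segments, each lying in one member. □

## 3. Construction of the set-valued map

We need two lemmas before describing the construction. The first provides a bounded vector field whose branches all have divergence at most $-1$. By the divergence theorem, no single-valued Lipschitz field can have this property.

**Lemma 3.1.** *There are an integer $N$ and a piecewise affine map $G:\mathbb R^2\rightrightarrows[0,1]^2$, with lists of length at most $N$, such that the derivative of every piece has the form $\tau g^{\top}$, where*

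$$\tau\in\{\pm e_1,\pm e_2\},\qquad\|g\|=\sqrt5,\qquad\langle\tau,g\rangle\le-1. \tag{7}$$

**Proof.** Let $(\tau_0,\tau_1,\tau_2,\tau_3)=(e_1,e_2,-e_1,-e_2)$ and $\tau_{j+4}=\tau_j$. Let $\gamma:\mathbb R\to\mathbb R^2$ be the $4$-periodic parametrization of the boundary of $[0,1]^2$ with $\gamma(0)=0$ and $\gamma'=\tau_j$ on $(j,j+1)$. For $j\in\mathbb Z$ put

$$\Gamma_j=\{-\tau_{j-1}-2\tau_j,\ -2\tau_{j-1}-\tau_j\}.$$

Then (7) holds for $g\in\Gamma_j$ and $\tau\in\{\tau_{j-1},\tau_j\}$. Let $h$ be the reciprocal of a large integer. A *phase of type $j$* is a function $\varphi(x)=\langle g,x\rangle+c$ with $g\in\Gamma_j$ and $c\in h\mathbb Z$.

Fix such a phase and a sign $s=\pm1$, and write $\Gamma_{j+s}=\{g',g''\}$. The points $g,g',g''$ are distinct and lie on a circle, so $g-g'$ and $g-g''$ are linearly independent. The lines

$$\langle g-g',x\rangle\in h\mathbb Z,\qquad\langle g-g'',x\rangle\in h\mathbb Z \tag{8}$$

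therefore cut the plane into parallelograms. Only finitely many triples $(g,g',g'')$ occur. We can thus fix $h$ so that, in every case, $\varphi$ varies by less than $1/3$ on each parallelogram.

Let $\Omega^s$ be the union of the closed parallelograms that meet $\{s(\varphi-j)\le2/3\}$, and let $\Omega_{j,\varphi}=\Omega^{+1}\cap\Omega^{-1}$. This set is closed, and

$$\{|\varphi-j|\le2/3\}\subset\operatorname{int}\Omega_{j,\varphi},\qquad\Omega_{j,\varphi}\subset\{|\varphi-j|<1\}. \tag{9}$$

Call the restriction of $\gamma\circ\varphi$ to $\Omega_{j,\varphi}$ a *sheet*, and let the graph of $G$ be the union of the graphs of all sheets. Replacing $(j,c)$ by $(j+4,c+4)$ gives the same sheet. By (9), the sheets form a locally finite family, and each point lies under at least one and at most $N=8(2/h+1)$ of them. In particular, $G$ has closed graph.

We claim that $G$ is lower semicontinuous. Let $y=\gamma(\varphi(x))$ with $x\in\Omega_{j,\varphi}$. It suffices to find a sheet through $(x,y)$ that is defined on a neighborhood of $x$, so we may assume $x\in\partial\Omega^s$ for some $s$. Then $2/3<s(\varphi(x)-j)<1$, and $x$ lies on one of the lines (8), say $\langle g-g',x\rangle\in h\mathbb Z$. The function

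$$\psi=\langle g',\cdot\rangle+c+\langle g-g',x\rangle$$

is a phase of type $j+s$, with $\psi(x)=\varphi(x)$ and $|\psi(x)-(j+s)|<1/3$. By (9), $x\in\operatorname{int}\Omega_{j+s,\psi}$, which proves the claim.

Finally, subdivide the plane by all lines $\langle w,x\rangle\in h\mathbb Z$ with $w\in\{-4,\dots,4\}^2\setminus\{0\}$. These include the lines (8) and the lines $\varphi=j$. On the interior of each member, every sheet is either absent or affine with derivative as in (7). So $G$ is given there by a fixed list. Since $G$ is lower semicontinuous and has closed graph, the same list gives $G$ on the closed member. □

The second lemma measures the room left for perturbing a matrix inside the unit ball. For each $d\times d$ matrix $A$ with $\|A\|<1$, fix a singular value decomposition $A=U\Sigma V^\top$ with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$, taking $U=V=I$ when $A=0$. Set

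$$D=(I-\Sigma^2)^{1/2},\qquad T_A=UD,\qquad R_A=DV^\top,\qquad W(A)=-\log\det(I-A^\top A).$$

Then $\|T_A\|\le1$, $\|R_A\|\le1$, $W(A)\ge0$ and $R_A^\top R_A=I-A^\top A$.

**Lemma 3.2.** *Let $\|A\|<1$, $\|B\|\le1/6$ and $\tilde A=A+T_ABR_A$. Then $\|\tilde A\|<1$ and*

$$\|R_Ax\|\le\sqrt2\,\|R_{\tilde A}x\|\quad\text{for all }x, \tag{10}$$

$$W(\tilde A)-W(A)\le2\operatorname{tr}(\Sigma B)+10d\|B\|^2. \tag{11}$$

**Proof.** We have $\tilde A=U(\Sigma+DBD)V^\top$. Since $\Sigma$ and $D$ commute,

$$I-\tilde A^\top\tilde A=R_A^\top(I-E)R_A,\qquad E=\Sigma B+B^\top\Sigma+B^\top D^2B.$$

The symmetric matrix $E$ satisfies $\|E\|\le3\|B\|\le1/2$. This gives $\|\tilde A\|<1$ and (10). Applying $-\log(1-t)\le t+t^2$, valid for $|t|\le1/2$, to the eigenvalues of $E$, we get

$$W(\tilde A)-W(A)=-\log\det(I-E)\le\operatorname{tr}E+9d\|B\|^2.$$

As $\operatorname{tr}E\le2\operatorname{tr}(\Sigma B)+d\|B\|^2$, inequality (11) follows. □

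*The elementary perturbation.* Fix $d\ge3$ and $\theta\in(0,1/2)$. Define $\beta$, and choose $\omega\in(0,1/4)$, so that

$$\beta=\frac{\theta}{100d^2},\qquad6dN\,\omega^{\theta/(24d)}\le\frac12. \tag{12}$$

Let $C=[0,1]^d$, and call $[2\omega,1-2\omega]^d$ its *core*. For $\xi\in C$ put $\chi(\xi)=\min_i\min\{\xi_i,1-\xi_i\}$. For $\zeta\in C$ define a map on $C$ by

$$\Psi_\zeta(\xi)=\Big\{\beta\min\big(\omega(\zeta+(y,0)),\,\chi(\xi)\big)\ \Big|\ y\in G(\xi_1/\omega,\xi_2/\omega)\Big\}.$$

Here $(y,0)\in\mathbb R^2\times\mathbb R^{d-2}$, and the minimum with $\chi(\xi)$ is taken in each coordinate. This map has the following properties.

(a) It equals $\{0\}$ on $\partial C$, and its values lie in $\frac12\mathbb B$.

(b) It is piecewise affine, with lists of length at most $N$ and with at most $M$ pieces, where $M$ depends only on $d$ and $\omega$. Each row of the derivative $B$ of a piece has norm at most $\sqrt5\beta$. In particular, $\|B\|\le\sqrt{5d}\,\beta\le1/6$.

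(c) The core is a union of members of the subdivision that do not depend on $\zeta$. The corresponding *core pieces* have affine maps $b+\beta\omega\zeta$, with $b$ independent of $\zeta$. The derivative $B$ of a core piece has exactly one nonzero diagonal entry. This entry is $B_{11}$ or $B_{22}$, and it is at most $-\beta$.

Property (a) is immediate. For (b) and (c), cut $C$ along the rescaled subdivision of $G$, along the hyperplanes bounding the core, and along the hyperplanes where two of the functions $\xi_i,1-\xi_i$ agree. On the core, $\chi\ge2\omega$ and the minimum has no effect, so (c) follows from (7). Each remaining polytope needs at most $dN$ further cuts to make all the minima affine. This gives (b).

*The tree.* Fix $\delta\in(0,1/2]$ and put $J=\lceil1/\delta\rceil$. The *cells of level $k$* of a matrix $A$ with $\|A\|<1$ are the parallelepipeds

$$Q=\delta^kR_A^{-1}(m+C),\qquad m\in\mathbb Z^d.$$

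On such a cell we use the coordinates $\xi=\delta^{-k}R_Ax-m\in C$.

A *node* of level $k$ carries a triple $(Q,P,a)$. Here $a$ is an affine map whose derivative $A$ satisfies $\|A\|<1$, $Q$ is a cell of level $k$ of $A$, and $P\subset Q$ is a polytope. The node is *full* if $P=Q$. Each node also has a *label* $\zeta\in\{1/J,2/J,\dots,1\}^d$. We write $Q_\nu,P_\nu,a_\nu,A_\nu,\zeta_\nu$ for the data of a node $\nu$.

The nodes of level $0$, called *roots*, are $(m+C,m+C,0)$ for $m\in\mathbb Z^d$. The children of a node $\nu=(Q,P,a)$ of level $k$ are obtained in two stages.

1. If $\nu$ is full, its *pieces* are those of the piecewise affine map
$$x\mapsto a(x)+\delta^kT_A\Psi_{\zeta_\nu}(\delta^{-k}R_Ax-m),\qquad x\in Q. \tag{13}$$
Otherwise its only piece is $(P,a)$.

2. Let $(\tilde P,\tilde a)$ be a piece of $\nu$, with derivative $\tilde A$. Each cell $Q'$ of level $k+1$ of $\tilde A$ for which $Q'\cap\tilde P$ has nonempty interior gives a child $(Q',Q'\cap\tilde P,\tilde a)$.

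In both cases $\tilde A=A+T_ABR_A$, with $B$ as in (b) or $B=0$. Thus $\|\tilde A\|<1$ by Lemma 3.2, and the construction can be continued.

Nodes are identified by their *addresses*. The address of a root is $m$. The address of a child consists of the address of its parent, the number of the piece in $\{1,\dots,M\}$, and the index of the cell in $\mathbb Z^d$. A *labeling* assigns a label to each of the countably many possible addresses. Whether an address is occupied, and by which triple, depends only on the labels of its strict ancestors.

Given a labeling, put

$$\Phi_k(x)=\{a_\nu(x)\mid\nu\text{ has level }k,\ x\in P_\nu\}.$$

A node has finitely many children, and the union of their polytopes is its own polytope. Hence $\Phi_k(x)$ is finite and nonempty, and (a) gives $d_H(\Phi_k(x),\Phi_{k+1}(x))\le\delta^k/2$. So $\Phi_k(x)$ converges to a nonempty compact set $\Phi(x)$, and

$$d_H(\Phi_k(x),\Phi(x))\le\delta^k. \tag{14}$$

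**Proposition 3.3.** *The map $\Phi$ has the following properties.*

(i) *It belongs to $\mathcal F_1$ and depends continuously on the labeling, for the product topology.*

(ii) *Changing the label of a node $\nu$ does not change $\Phi$ outside $P_\nu$.*

(iii) *For $y\in\Phi(x)$ and $K\ge0$ there is a path $\nu_0,\dots,\nu_K$, starting at a root, such that $x\in P_{\nu_k}$ and $\|y-a_{\nu_k}(x)\|\le\delta^k$ for all $k\le K$.*

**Proof.** Fix $K$. For a node $\nu$ of level $k\le K$, define $\Phi_K^\nu$ on $P_\nu$ like $\Phi_K$, using only the subtree issuing from $\nu$. We show by downward induction on $k$ that $\Phi_K^\nu$ is $1$-Lipschitz and equals $\{a_\nu\}$ on $\partial P_\nu$. This is clear for $k=K$.

Let $k<K$. The children arising from one piece $(\tilde P,\tilde a)$ subdivide $\tilde P$. By Lemma 2.4, their maps glue to a $1$-Lipschitz map on $\tilde P$ that equals $\{\tilde a\}$ on $\partial\tilde P$. This completes the step if $\nu$ is not full.

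If $\nu$ is full, take the union of these maps over the list of $\tilde P$. The union is $1$-Lipschitz and agrees with (13) on $\partial\tilde P$. A second application of Lemma 2.4, together with (a), completes the step.

Gluing over the roots gives $\Phi_K\in\mathcal F_1$, and so $\Phi\in\mathcal F_1$. On a bounded set, $\Phi_K$ is determined by finitely many labels, so continuity follows from (14). This proves (i).

Assertion (ii) holds because $\zeta_\nu$ affects only the descendants of $\nu$, whose polytopes lie in $P_\nu$. For (iii), choose $\nu_K$ by (14) and pass to its ancestors, using $\delta^{k+1}+\delta^k/2\le\delta^k$. □

A step from a node $\nu$ to a child is a *core step* if $\nu$ is full and the child arises from a core piece. It is *good* if, in addition, $\sigma_2(A_\nu)\le1/2$. Good steps are those at which the label has a substantial effect. The next result shows that they predominate.

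**Proposition 3.4.** *There is $\delta_0\in(0,1/2]$, depending only on $d$ and $\omega$, such that the following holds for $\delta\le\delta_0$. For every labeling, every root and every $K$,*

$$\sum_\nu\operatorname{vol}Q_\nu\le2^{-K},$$

*where $\nu$ ranges over the nodes of level $K$ whose path from that root contains fewer than $(1-\theta)K$ good steps.*

**Proof.** We first bound the number of steps that are not good along one path. By (b) and (12), the last term of (11) is at most $50d^2\beta^2=\theta\beta/2$. At any step, $2\operatorname{tr}(\Sigma B)\le5d\beta$. At a core step, (c) gives $2\operatorname{tr}(\Sigma B)\le-2\sigma_2\beta$. This is nonpositive, and it is at most $-\beta$ if the step is not good.

Consider a path of $K$ steps from a root. Suppose it has $n_0$ steps that are not core steps, and $n_1$ core steps that are not good. Since $W\ge0$ and $W(0)=0$, summing (11) along the path yields

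$$0\le\tfrac12\theta\beta K+5d\beta n_0-\beta n_1,\qquad\text{hence}\qquad n_0+n_1\le\tfrac12\theta K+6dn_0.$$

Call a step *exceptional* if the child is not full, or if the parent is full and the piece is not a core piece. Roots are full, so a step that is not a core step is either exceptional or immediately preceded by an exceptional step. Let $e(\nu)$ be the number of exceptional steps on the path to $\nu$. Then $n_0\le2e(\nu)$, and every node in the statement satisfies

$$e(\nu)>\frac{\theta K}{24d}. \tag{15}$$

Next we estimate volumes. Let $\nu$ be any node, with cell $Q$. The cells of its full children have total volume at most $N\operatorname{vol}Q$. The complement of the core in $C$ has volume at most $4d\omega$, so the full children reached by exceptional steps contribute at most $4d\omega N\operatorname{vol}Q$.

The cell of a child that is not full meets the boundary of the polytope $\tilde P$ of its piece. By (10), it has diameter at most $\sqrt{2d}\,\delta$ in the coordinates $\xi$ of $Q$. For $t\le1$, the $t$-neighborhood of the boundary of a convex subset of $C$ has volume at most $C_dt$, where $C_d$ depends only on $d$. Choose $\delta_0\le1/\sqrt{2d}$ with $MC_d\sqrt{2d}\,\delta_0\le\omega$. The children that are not full then contribute at most $\omega\operatorname{vol}Q$.

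Summing over all children $\nu'$ of $\nu$, we obtain

$$\sum_{\nu'}\omega^{-e(\nu')}\operatorname{vol}Q_{\nu'}\le(N+4dN+1)\,\omega^{-e(\nu)}\operatorname{vol}Q_\nu\le6dN\,\omega^{-e(\nu)}\operatorname{vol}Q_\nu.$$

Hence the sum of $\omega^{-e(\nu)}\operatorname{vol}Q_\nu$ over the nodes of level $K$ below a root is at most $(6dN)^K$. The conclusion follows from (15) and (12). □

## 4. A linear lower bound for local methods

Let $d\ge3$, $L\ge1$, $\varepsilon>0$ and $0<\mu\le1/2$. We apply Section 3 with $\theta=\varepsilon/(2+2\varepsilon)$, which fixes $\beta,\omega,M$ and $\delta_0$. We then set

$$\Lambda=2\cdot4^dM,\qquad q=(2\Lambda)^{-1/\theta},\qquad\rho=\min\Big\{\frac{q}{324L^2},\,\delta_0\Big\},\qquad\delta=\frac{\beta\omega\rho}{12\sqrt d}\,\mu. \tag{16}$$

Thus $\delta\le\rho\le\delta_0$, and $\delta/\mu$ depends only on $d$, $L$ and $\varepsilon$. Choose the labels of all addresses independently and uniformly, and let

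$$F=\mu\Phi.$$

By Proposition 3.3(i), this is a random element of $\mathcal F_\mu$.

Fix $f$ satisfying (5). If $a$ is affine with derivative of norm at most $1$, then $f+\mu a$ is a bijection (it is onto by Proposition 2.2), and

$$\tfrac12\|x-x'\|\le\|(f+\mu a)(x)-(f+\mu a)(x')\|\le2L\|x-x'\|. \tag{17}$$

Given $p$ and a node $\nu$ of level $k$, let $u_\nu=(f+\mu a_\nu)^{-1}(p)$. This is the solution of (4) with $F$ replaced by the affine map $\mu a_\nu$. We call $\nu$ *active* if $\operatorname{dist}(u_\nu,Q_\nu)\le\delta^k$.

Since $\|R_{A_\nu}\|\le1$, the point $u_\nu$ of an active node has coordinates $\xi\in[-1,2]^d$. Consequently at most $4^d$ roots are active, and each piece of a node has at most $4^d$ active children.

**Lemma 4.1.** *For every labeling and almost every $p$, the following holds for all large $K$: every path of $K$ steps that starts at a root and consists of active nodes contains at least $(1-\theta)K$ good steps.*

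**Proof.** By (17), the set of $p$ for which $\nu$ is active has volume at most $(2L)^d3^d\operatorname{vol}Q_\nu$. For each root, the assertion therefore follows from Proposition 3.4 and the Borel–Cantelli lemma. There are countably many roots, and only finitely many are active for a given $p$. □

The next lemma says that a point chosen in advance is unlikely to predict the solution after a good step. It is the only place where $d\ge3$ is essential.

**Lemma 4.2.** *Fix $p,z\in\mathbb R^d$ and a full node $\nu$ of level $k$ with $\sigma_2(A_\nu)\le1/2$. Fix one of its core pieces, with affine map $\tilde a_\zeta$ when $\nu$ has label $\zeta$, and with derivative $\tilde A$. Put $u(\zeta)=(f+\mu\tilde a_\zeta)^{-1}(p)$. For a uniformly chosen label $\zeta$, the inequality*

$$\|R_{\tilde A}(z-u(\zeta))\|\le2\sqrt d\,\delta^{k+1} \tag{18}$$

*has probability at most $q$.*

**Proof.** Write $A=A_\nu=U\Sigma V^\top$ and $\lambda=\mu\beta\omega\delta^k$. By (c) and (13), $\mu\tilde a_\zeta=\mu b+\lambda T_A\zeta$, where the affine map $b$ does not depend on $\zeta$. In particular, $\tilde A$ does not depend on $\zeta$. All diagonal entries of $D$, except possibly the first, are at least $1/2$.

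Condition on all coordinates of $\zeta$ other than the second and third. For any two of the remaining labels $\zeta,\zeta'$, inequality (17) gives

$$\frac{\lambda}{4L}\|\zeta-\zeta'\|\le\|u(\zeta)-u(\zeta')\|\le2\lambda\|\zeta-\zeta'\|\le3\lambda. \tag{19}$$

Suppose both labels satisfy (18). By (10), $\|R_A(u(\zeta)-u(\zeta'))\|\le6\sqrt d\,\delta^{k+1}$. So the component of $u(\zeta)-u(\zeta')$ orthogonal to $v=Ve_1$ has norm at most $12\sqrt d\,\delta^{k+1}=\rho\lambda$.

By (19), the numbers $\langle u(\zeta),v\rangle$ can be covered by at most $4/\rho$ intervals of length $\rho\lambda$. If two labels satisfy (18) and correspond to the same interval, then $\|u(\zeta)-u(\zeta')\|\le2\rho\lambda$, and (19) gives $\|\zeta-\zeta'\|\le8L\rho$. A set of this diameter has conditional probability at most $(8L\rho+1/J)^2\le81L^2\rho^2$. The probability of (18) is therefore at most $324L^2\rho\le q$. □

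Now fix a local method, a right-hand side $p$ and an integer $n\ge1$, and write $x_i=x_i(F,p)$. For a node $\nu$, let

$$t(\nu)=\min\big(\{i<n\mid x_i\in P_\nu\}\cup\{n\}\big),\qquad z_\nu=x_{t(\nu)}.$$

The function $t$ is nondecreasing along every path, because the polytopes are nested. A step from a node $\nu$ of level $k$ to a child $\nu'$ is called *lucky* if it is good and

$$\|R_{A_{\nu'}}(z_\nu-u_{\nu'})\|\le2\sqrt d\,\delta^{k+1}. \tag{20}$$

Let $\ell(\nu)$ be the number of lucky steps on the path to $\nu$. For an address $\nu$, put $X_\nu=q^{-\ell(\nu)}$ if it is occupied by an active node whose ancestors are all active, and $X_\nu=0$ otherwise. Let $Z_{n,k}$ be the sum of $X_\nu$ over all addresses of level $k$. It is a Borel function of the labeling and $p$.

**Lemma 4.3.** *For all $p$, $n$ and $k$, we have $\mathbb E Z_{n,k}\le\Lambda^{k+1}$.*

**Proof.** Fix an address $\nu$ and all labels except $\zeta_\nu$, and suppose the address is occupied. We claim that $X_\nu$ and $z_\nu$ do not depend on $\zeta_\nu$.

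The triples of $\nu$ and its ancestors do not depend on $\zeta_\nu$. Let $F$ and $F'$ correspond to two values of this label, and compute $t=t(\nu)$ for $F$. The points $x_0,\dots,x_{t-1}$ lie outside the closed set $P_\nu$. By Proposition 3.3(ii), $F'=F$ on a neighborhood of them. By locality, the two runs have the same points $x_0,\dots,x_t$. Hence $t(\cdot)$ and $z_{(\cdot)}$ take the same values in both runs, at $\nu$ and at all its ancestors. The lucky steps on the path to $\nu$ are therefore the same, and the claim follows.

Whether a step from $\nu$ is lucky depends on the child only through its piece. There are at most $M$ pieces, each with at most $4^d$ active children. Since $z_\nu$ is fixed, Lemma 4.2 shows that the expected number of pieces giving lucky steps is at most $Mq$. Averaging over $\zeta_\nu$, we find that the sum of $X_{\nu'}$ over the children of $\nu$ has mean at most

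$$4^d(M+q^{-1}Mq)X_\nu=\Lambda X_\nu.$$

Now integrate over the other labels and sum over the addresses of level $k$. This gives $\mathbb EZ_{n,k+1}\le\Lambda\,\mathbb EZ_{n,k}$. Since $Z_{n,0}\le4^d\le\Lambda$, the lemma follows. □

The three lemmas combine to give the main result.

**Theorem 4.4.** *Let $d\ge3$, $L\ge1$ and $\varepsilon>0$. There is a constant $c=c(d,L,\varepsilon)>0$ such that, for every $\mu\in(0,1)$, there exists a random element $F$ of $\mathcal F_\mu$ with the following property. For every $f$ satisfying* (5) *and every local method, with probability one, for Lebesgue almost every $p\in\mathbb R^d$,*

$$\operatorname{dist}\big(x_n(F,p),S(F,p)\big)\ge\big(c\,\mu^{1+\varepsilon}\big)^n\quad\text{for all sufficiently large }n. \tag{21}$$

**Proof.** Since $\mathcal F_{\mu/2}\subset\mathcal F_\mu$, it is enough to treat $\mu\le1/2$ and then decrease $c$. Take the random map $F$ defined above and put $K(n)=\lceil(1+\varepsilon)n\rceil$. For each $p$, Lemma 4.3, Markov's inequality and (16) give, with $K=K(n)$,

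$$\mathbb P\big(Z_{n,K}\ge q^{-\theta K}\big)\le\Lambda^{K+1}q^{\theta K}=\Lambda2^{-K}.$$

By the Borel–Cantelli lemma and Fubini's theorem, for almost every labeling and almost every $p$,

$$Z_{n,K(n)}<q^{-\theta K(n)}\quad\text{for all large }n. \tag{22}$$

Fix a labeling and a point $p$ for which (22) and the conclusion of Lemma 4.1 hold. Let $n$ be large and $K=K(n)$. Suppose that some $\bar x\in S(F,p)$ satisfies $\|x_n-\bar x\|\le\delta^K$.

Apply Proposition 3.3(iii) to $y=(p-f(\bar x))/\mu\in\Phi(\bar x)$. It gives a path $\nu_0,\dots,\nu_K$ with $\bar x\in P_{\nu_k}$ and $\|(f+\mu a_{\nu_k})(\bar x)-p\|\le\mu\delta^k$. By (17),

$$\|\bar x-u_{\nu_k}\|\le2\mu\delta^k\le\delta^k. \tag{23}$$

All nodes of the path are therefore active. By Lemma 4.1, at least $(1-\theta)K$ of its steps are good.

We claim that a good step with $t(\nu_k)=t(\nu_{k+1})$ is lucky. Let $t$ be the common value and $R=R_{A_{\nu_{k+1}}}$. If $t<n$, then $x_t$ and $\bar x$ both lie in $Q_{\nu_{k+1}}$, so $\|R(x_t-\bar x)\|\le\sqrt d\,\delta^{k+1}$. If $t=n$, the same bound follows from $\|x_n-\bar x\|\le\delta^K$. In both cases, (23) yields (20).

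Along the path, $t$ is nondecreasing with values in $\{0,\dots,n\}$, so it increases at most $n$ times. Moreover, $n\le K/(1+\varepsilon)=(1-2\theta)K$. Hence at least $\theta K$ steps are lucky, and $Z_{n,K}\ge X_{\nu_K}\ge q^{-\theta K}$. This contradicts (22).

We have shown that $\operatorname{dist}(x_n,S(F,p))\ge\delta^{K(n)}\ge\delta^{(1+\varepsilon)n+1}$ for all large $n$. Thus (21) holds with $c=\frac12(\delta/\mu)^{1+\varepsilon}$, which depends only on $d$, $L$ and $\varepsilon$. □

The exceptional set of maps must depend on the method, since a method designed for one particular $F$ can output a solution at once. One deterministic map does suffice for countably many methods.

**Corollary 4.5.** *Let $d\ge3$, $0<\mu<1$ and $f(x)=x$. For any countable family of local methods there is $F\in\mathcal F_\mu$ such that:*

(i) *for every $p$, the equation $x-p+F(x)\ni0$ is solvable, and the hypotheses of both convergence theorems quoted in Section 1 hold at each solution;*

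(ii) *for almost every $p$, none of the methods makes the distance to the solution set, or the residual $r(x_n)$, tend to zero R-superlinearly.*

**Proof.** Assertion (ii) follows from Theorem 4.4 and (6), by intersecting countably many events of probability one. Solvability and metric regularity follow from Proposition 2.2. For the theorem of Gaydu and Geoffroy, take $\tilde\kappa=1$ and $H(u)=3\|u\|\mathbb B$. Then $F$ is strictly $H$-differentiable everywhere. The map $H^{-1}(y)=\{u\mid\|u\|\ge\|y\|/3\}$ has closed graph and is Lipschitz with constant $\kappa=1/3$. □

## 5. Superlinear convergence for convex-valued maps

For comparison, we show that the conclusion of Theorem 4.4 is impossible for convex-valued maps, including single-valued ones, and in dimension one. The proof only combines classical tools.

**Proposition 5.1.** *Let $d\ge1$, $\mu<1$, and let $f$ satisfy* (5). *There is a local method, using only the values $F(x_n)$, with the following property. If $F\in\mathcal F_\mu$ has convex values, or if $F\in\mathcal F_\mu$ and $d=1$, then for almost every $p$ there is $\bar x\in S(F,p)$ such that $\|x_n-\bar x\|^{1/n}\to0$.*

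**Proof.** For a nonempty compact set $E$, let $s(E)=\max E$ if $d=1$, and let $s(E)$ be the Steiner point of the convex hull of $E$ otherwise. The map $s$ is Lipschitz for $d_H$, and $s(E)\in E$ when $E$ is convex or $d=1$ (see [21]). Hence $g(x)=f(x)+s(F(x))$ is a Lipschitz selection of $f+F$.

We have $\|s(F(x))\|\le\mu\|x\|+\mathrm{const}$. So $\|g(x)\|\to\infty$ as $\|x\|\to\infty$, and $g$ is onto by Brouwer's theorem applied to $x\mapsto f^{-1}(p-s(F(x)))$. By Rademacher's theorem and the area formula [7], for almost every $p$ the function $g$ has an invertible derivative at every point of $g^{-1}(p)$. Fix such a $p$.

We use a step of Steffensen type [17]. At a point $u$ with $t=\|g(u)-p\|>0$, form the matrix $\Delta$ with columns $(g(u+te_i)-g(u))/t$, and put $u^+=u-\Delta^{-1}(g(u)-p)$. If $t=0$, stay at $u$.

As $u\to\bar x\in g^{-1}(p)$, the number $t$ is comparable to $\|u-\bar x\|$. Hence $\Delta\to\nabla g(\bar x)$ and $\|u^+-\bar x\|=o(\|u-\bar x\|)$. Near $\bar x$, the steps therefore converge Q-superlinearly, and each at least halves $t$.

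Fix a dense sequence of starting points. Run the steps from the first one, and restart from the next whenever $\Delta$ is singular or $t$ fails to be halved. Since $g^{-1}(p)\ne\emptyset$, some run is never interrupted. Along that run $t\to0$, so the iterates are bounded and accumulate at some $\bar x\in g^{-1}(p)$. They then converge to $\bar x$ Q-superlinearly. Each step evaluates $F$ at $d+1$ points within distance $O(\|u-\bar x\|)$ of $\bar x$, which gives the stated rate. □

## 6. Concluding remarks

We close by describing which existing methods Theorem 4.4 covers, and how it relates to earlier lower bounds and constructions.

*The iterations of Dontchev and of Gaydu and Geoffroy.* Iteration (2) is not local, since it solves an inclusion involving $F$. On the equations of Corollary 4.5 it terminates in one step. Iteration (3) becomes a local method once a measurable rule is given for choosing $x_{n+1}$ from the information gathered at $x_0,\dots,x_n$. The proof in [8] makes this choice with the help of the unknown solution. Corollary 4.5 shows that, for $d\ge3$, no local rule yields a superlinear rate under the hypotheses of [8, Theorem 3.3] alone. This remains true if $H$ is updated at every step and $p$ is generic. The quadratic result [8, Theorem 4.3] assumes convex values and is not affected.

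*Graphical derivatives and coderivatives.* With measurable selection rules, the method of Dias and Smirnov [5] is local. So is the semismooth\* Newton method [9], if its approximation step takes the point of $f(x_n)+F(x_n)$ nearest to $p$. This choice is admissible because $f+F$ is Lipschitz. Hence, for $d\ge3$, the differentiability and semismoothness assumptions in these works cannot be replaced by Lipschitz continuity, metric regularity and a generic right-hand side. The method of Azé and Chou [1] uses nearly exact projections onto the graph. These are not local operations, and our theorem does not cover them. The Rademacher-type theorems of Daniilidis and Quincampoix [4] concern convex-valued maps, which is the setting of Proposition 5.1.

*Earlier lower bounds.* The worst-case complexity of single-valued equations and contractions is classical [14,22]. Jang and Ryu [10] recently proved that derivatives of any fixed order do not improve on Picard's iteration for smooth contractions. Their bound is exact, but the map is chosen for a given number of steps, and the dimension grows with that number. The computational complexity of set-valued contractions is studied in [23]. In Theorem 4.4 the dimension is fixed, and one map remains hard for all large $n$ and almost all $p$. By Proposition 5.1, single-valued contractions cannot behave in this way.

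*Sources of the construction.* Repeated piecewise affine replacement is the basic device of convex integration [12]. The function $W$ and the scaling in Lemma 3.2 come from the logarithmic barrier of the operator norm ball [15]. Branching constructions in Euclidean space were used by Schioppa [20] to produce unrectifiable normal currents. The turning sheets of Lemma 3.1 are reminiscent of branched surfaces carrying contact structures [16].

*The planar case.* We do not know what happens for nonconvex values when $d=2$. The cells of our construction may be very long in one direction. For $d\ge3$, a good step moves the solution in two independent directions, so a long cell is still likely to be missed. For $d=2$ only one such direction is available, and it may be the long one, so the proof of Lemma 4.2 does not apply.

## References

[1] D. Azé, C.C. Chou, On a Newton type iterative method for solving inclusions, Math. Oper. Res. 20 (1995) 790–800.

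[2] J.F. Bonnans, Local analysis of Newton-type methods for variational inequalities and nonlinear programming, Appl. Math. Optim. 29 (1994) 161–186.

[3] V. Charisopoulos, D. Davis, A superlinearly convergent subgradient method for sharp semismooth problems, arXiv:2201.04611.

[4] A. Daniilidis, M. Quincampoix, Extending Rademacher theorem to set-valued maps, arXiv:2212.06690.

[5] S. Dias, G. Smirnov, On the Newton method for set-valued maps, Nonlinear Anal. 75 (2012) 1219–1230.

[6] A.L. Dontchev, Local convergence of the Newton method for generalized equations, C. R. Acad. Sci. Paris Sér. I Math. 322 (1996) 327–331.

[7] L.C. Evans, R.F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, Boca Raton, 1992.

[8] M. Gaydu, M.H. Geoffroy, A Newton iteration for differentiable set-valued maps, J. Math. Anal. Appl. 399 (2013) 213–224.

[9] H. Gfrerer, J.V. Outrata, On a semismooth\* Newton method for solving generalized equations, SIAM J. Optim. 31 (2021) 489–517.

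[10] U. Jang, E.K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947.

[11] B. Kummer, Newton's method for non-differentiable functions, in: Advances in Mathematical Optimization, Akademie-Verlag, Berlin, 1988, pp. 114–125.

[12] S. Müller, V. Šverák, Convex integration for Lipschitz mappings and counterexamples to regularity, Ann. of Math. 157 (2003) 715–742.

[13] S.B. Nadler, Jr., Multi-valued contraction mappings, Pacific J. Math. 30 (1969) 475–488.

[14] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[15] Yu. Nesterov, A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, Philadelphia, 1994.

[16] U. Oertel, J. Świątkowski, Contact structures, σ-confoliations, and contaminations in 3-manifolds, Commun. Contemp. Math. 11 (2009) 201–264.

[17] J.M. Ortega, W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.

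[18] C.H.J. Pang, Generalized differentiation with positively homogeneous maps: applications in set-valued analysis and metric regularity, Math. Oper. Res. 36 (2011) 377–397.

[19] T. Roubal, On semilocal convergence of a semismooth\* Newton method, arXiv:2611.32177.

[20] A. Schioppa, Unrectifiable normal currents in Euclidean spaces, arXiv:1608.01635.

[21] R. Schneider, Convex Bodies: The Brunn–Minkowski Theory, second ed., Cambridge University Press, Cambridge, 2014.

[22] K. Sikorski, Optimal Solution of Nonlinear Equations, Oxford University Press, Oxford, 2001.

[23] E.-V. Vlatakis-Gkaragkounis, P. Xiong, On the complexity of finding fixed points for set-valued contractions, arXiv:2609.14101.
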